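\documentclass[9pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{Switching curves for teams of heterogeneous servers in two station tandem clearing systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a two-stage tandem system without arrivals that is attended by any finite number of heterogeneous servers. The servers can be regrouped or idled freely, and every team has its own exponential service rate in each station. Suppose that the rate a group of servers can achieve in a nonempty station does not depend on the queue length. This covers additive rates, as well as arbitrary team rates with one job in service per station. We prove that an optimal policy is then determined by nested switching curves with slope at least $-1$, for all separable convex increasing holding costs, discounted or not. The proof shows that the ratio of the values of a service completion in the two stations is monotone, although the value function need not be multimodular. For undiscounted linear costs we also allow the downstream rates to depend on the queue length up to a saturation level. The structure persists from that level on if the level is at most two, or if jobs are at least as expensive downstream as upstream. Examples show that it can fail with saturation level three downstream, with saturation level two upstream, and with arrivals and convex costs.
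\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{e} examine how a workforce of arbitrary size should be divided between two stations in series in order to clear a given set of jobs at minimum expected holding cost. Cross-trained workers differ in their relative skill at the two tasks, and a team may be faster or slower than its members would be separately. Therefore, there are in general many efficient ways to divide the workforce. The question is whether an optimal policy moves through them in an orderly way as the downstream queue builds up.

Earlier results on holding costs concern flexible capacity of a single kind. Clearing systems with two identical flexible servers were analyzed by Ahn, Duenyas, and Zhang \cite{ADZ} and by Schiefermayr and Weichbold \cite{SW}. For dedicated servers supported by one extra server, Farrar \cite{Farrar} obtained a switching curve with slope at least $-1$, a property known as transition monotonicity. Policies of this type were later shown to be optimal in models with server failures (Wu, Lewis, and Veatch \cite{WLV}), departures after the first stage (Pandelis \cite{P07}), operating costs (Pandelis \cite{P08}), and arrivals but no dedicated server upstream (Wu, Down, and Lewis \cite{WDL}). In the models of \cite{Farrar}--\cite{WDL} the flexible capacity is allocated as one block, so the policy is determined by the sign of one decision function.

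The closest work is that of Papachristos and Pandelis \cite{PP}, who studied one flexible and two dedicated servers that lose efficiency when they share a job. They obtained a switching curve under conditions on the rates and costs. They also pointed out that the decision function technique is no longer available once there are three candidate allocations, which happens as soon as idling can be optimal. For that case they conjectured that there are two switching curves, and proved it for one job upstream (with a rate condition under partial collaboration) and for systems with no dedicated server downstream.

More is known for other objectives. For the throughput of a line with a finite buffer and additive rates, Hasenbein and Kim \cite{HK} proved the conjecture of Andrad\'ottir and Ayhan \cite{AA} that any number of servers switch stations at thresholds ordered by their rate ratios. Non-additive team rates were studied in \cite{AAD11},\cite{AAD13}. The state of a two-station line in those models is one-dimensional. In two dimensions the standard approach is to show that the value function is multimodular, following Rosberg, Varaiya, and Walrand \cite{RVW}, Hajek \cite{Hajek}, and Weber and Stidham \cite{WS}. However, this property can fail when stations in series compete for the same servers (Remark 1).

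In this paper we allow any number of servers and assign an arbitrary rate to every team. Our main result (Theorem 1) applies whenever the rate a group can achieve in a nonempty station is independent of the queue length. It states that an optimal policy passes through the efficient allocations in order, with transition monotone curves separating them. There is no other condition on the rates, idling is allowed, and the costs may be convex and discounted. For additive rates this gives a holding cost counterpart of the theorem in \cite{HK}. Our main tool is an identity that extends the recursions for decision functions in \cite{P08},\cite{PP}. It contains a free parameter, which we choose anew for each pair of states that we compare.

We then consider rates that depend on the queue length, which is the effect of partial collaboration when servers can also work on separate jobs. For undiscounted linear costs we determine the saturation levels that guarantee the structure for all team rates (Theorems 2 and 3). The conjecture of \cite{PP} follows for fully collaborative servers. Our positive results do not cover the case of \cite{PP} in which two upstream servers gain by working on separate jobs. In fact, we show that with general teams such a gain can destroy the threshold structure.

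Section II introduces the model, Section III contains the results, and Section IV concludes. The longer proofs are collected in the Appendix.

\section{Problem Formulation and Preliminaries}
A finite number of jobs must be served in Station 1 and then in Station 2, and no other jobs arrive. The state is $x=(x_1,x_2)$, where $x_i$ counts the jobs in Station $i$. Costs accrue at rate $h(x)=c_1(x_1)+c_2(x_2)$, where $c_i$ is convex and strictly increasing with $c_i(0)=0$, and are discounted at rate $\alpha\geq0$. They are {\it linear} if $c_i(x_i)=h_ix_i$.

There is a set $\mathcal S$ of $M$ servers. A team $T\subseteq\mathcal S$ working on one job in Station $i$ completes it after an exponential time with rate $\mu_i(T)\geq0$. We only assume that $\mu_i(\emptyset)=0$ and that each station has some team with a positive rate. Station $i$ can have at most $n_i\in\{1,2,\ldots,\infty\}$ jobs in service. An allocation assigns disjoint teams to distinct jobs and idles the remaining servers. It can be changed at any time without cost.

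Let $r_i(S,k)$ be the largest total rate in Station $i$ of at most $\min(k,n_i)$ disjoint teams formed from a group $S\subseteq\mathcal S$, and let $R_i=r_i(\mathcal S,M)$. The {\it saturation level} $b_i$ is the smallest $k\geq1$ such that $r_i(S,k)=r_i(S,M)$ for all $S$. A state is {\it saturated} if $x_1\geq b_1$ and $x_2\geq b_2$. We have $b_i=1$ when the team rates are additive or superadditive, and also for arbitrary team rates when $n_i=1$. A station with two partially collaborative servers in the sense of \cite{PP} has $b_i=2$.

Let $V(x)$ be the minimum expected cost, with $V(0,0)=0$. We write
\[
Ax=(x_1-1,x_2+1),\qquad Bx=(x_1,x_2-1)
\]
for the states reached by a completion in Station 1 and 2, respectively, and $Cx=(x_1-1,x_2)$. The values of the two completions are
\[
f(x)=V(x)-V(Ax),\qquad g(x)=V(x)-V(Bx),
\]
with $f(0,x_2)=0$ and $g(x_1,0)=0$. (Our $g$ is the negative of the one in \cite{PP}.) Every completion reduces $2x_1+x_2$ by one, and conditioning on the first completion gives the optimality equation
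\begin{equation}\label{opt}
K(x):=h(x)-\alpha V(x)=H_x(f(x),g(x)),
\end{equation}
where
\[
H_x(p,q)=\max_{(\rho_1,\rho_2)\in\mathcal A(x)}(\rho_1p+\rho_2q)
\]
and $\mathcal A(x)$ consists of the pairs $(r_1(S_1,x_1),r_2(S_2,x_2))$ with $S_1,S_2$ disjoint. Other arrangements of the two groups cannot increase this maximum. In saturated states $\mathcal A(x)$ and $H_x$ do not depend on $x$, and we denote them by $\mathcal A$ and $H$.

The function $H_x$ is convex, positively homogeneous, and nondecreasing, and $H_x(p,q)=H_x(p^+,q^+)$, where $p^+=\max(p,0)$. A positive maximum is attained at a nonzero pair, so
\begin{equation}\label{strict}
\begin{gathered}
p<p',\ q<q',\ H_x(p,q)>0\\
\Longrightarrow\ H_x(p,q)<H_x(p',q').
\end{gathered}
\end{equation}

\begin{lemma}
$g(x)>0$ for $x_2\geq1$.
\end{lemma}
\begin{IEEEproof}
Starting from $Bx$, add a fictitious job to Station 2 and imitate an optimal policy for $x$, idling any team assigned to that job. The cost rate is never larger than the one for $x$, and it is strictly smaller until the first completion.
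\end{IEEEproof}

The object of our analysis is the ratio
\[
\theta(x)=f(x)^+/g(x),
\]
with the conventions $0/0=0$ and $p/0=\infty$ for $p>0$. For $u\geq0$, let $\rho(u)$ be the maximizer of $\rho_1u+\rho_2$ over $\mathcal A$ that has the smallest $\rho_1$.

\begin{proposition}
In a saturated state $x$ the pair $\rho(\theta(x))$ is optimal. There are numbers $0\leq u_1<\cdots<u_m$ and pairs $\rho^0=(0,R_2),\rho^1,\ldots,\rho^m$, with increasing first and nonincreasing second coordinates, such that $\rho(u)=\rho^k$ when exactly $k$ of the numbers $u_l$ are smaller than $u$. Moreover, $\rho^m_1=R_1$.
\end{proposition}
\begin{IEEEproof}
The first statement follows from (\ref{opt}) and Lemma 1. If $\rho,\rho'$ are any maximizers for $0\leq u<u'$, then
\begin{equation}\label{order}
(\rho_1'-\rho_1)u\leq\rho_2-\rho_2'\leq(\rho_1'-\rho_1)u',
\end{equation}
so $\rho_1\leq\rho_1'$ and $\rho_2\geq\rho_2'$. The numbers $u_l$ are the breakpoints of the convex piecewise linear function $H(\cdot,1)$. Its left derivative at $u$ is $\rho_1(u)$ and its final slope is $R_1$.
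\end{IEEEproof}

We call $\rho^0,\ldots,\rho^m$ the {\it efficient allocations} and set $\rho(\infty)=\rho^m$. The next lemma compares increments of $H$ at two points with ordered ratios.

\begin{lemma}
Let $q,q',\sigma\geq0$ and $p^+q'\geq(p')^+q$.\\
i) If $p^+\geq(p')^+$, then
\[
H(p,q+\sigma)-H(p,q)\leq H(p',q'+\sigma)-H(p',q').
\]
ii) If $q\leq q'$, and either $p\geq p'$ or $p>0$, then
\[
H(p+\sigma,q)-H(p,q)\geq H(p'+\sigma,q')-H(p',q').
\]
\end{lemma}
\begin{IEEEproof}
The pair $\rho(p^+/q)$ attains $H(p,q)$ and is therefore a subgradient of $H$ there. Hence the left sides in (i) and (ii) equal
\[
\int_0^\sigma\rho_2\Big(\frac{p^+}{q+v}\Big)dv
\quad\mbox{and}\quad
\int_0^\sigma\rho_1\Big(\frac{(p+v)^+}{q}\Big)dv,
\]
and similarly for the right sides. In (i) the assumptions give $p^+(q'+v)\geq(p')^+(q+v)$. In (ii) we have $(p+v)^+/q\geq(p'+v)^+/q'$. This is immediate if $p\geq p'$, and for $0<p<p'$ it follows by adding $p/q\geq p'/q'$ and $v/q\geq v/q'$. Proposition 1 completes the proof.
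\end{IEEEproof}

\section{The Optimal Policy}
We begin with relations between neighboring states. Let $\delta_1(x)=h(x)-h(Ax)$ and $\delta_2(x)=h(x)-h(Bx)$. By convexity, $\delta_1$ is nondecreasing in $x_1$ and nonincreasing in $x_2$, while $\delta_2$ is a nondecreasing function of $x_2$ alone. The definitions give
\begin{align}
K(x)-K(Ax)&=\delta_1(x)-\alpha f(x),\quad x_1\geq1,\label{KA}\\
K(x)-K(Bx)&=\delta_2(x)-\alpha g(x),\quad x_2\geq1.\label{KB}
\end{align}
For $x_1,x_2\geq1$ we have $ABx=BAx=Cx$, and therefore
\begin{equation}\label{s}
s(x):=f(x)-f(Bx)=g(x)-g(Ax).
\end{equation}

Let $\beta(u)=H(u,1)$ for $0\leq u<\infty$ and $\gamma(u)=H(1,1/u)$ for $0<u\leq\infty$. Both functions are positive, $\beta$ is nondecreasing, $\gamma$ is nonincreasing, and $\beta(u)=u\gamma(u)$ for $0<u<\infty$. For a parameter $\tau\in[0,\infty)$ we define
\begin{align*}
\Phi(x)&=K(x)-\beta(\tau)g(x),\\
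\Psi(x)&=\beta(\tau)f(x)-\tau K(x),\\
D(x)&=\alpha[f(x)-\tau g(x)]+\Phi(x)+\Psi(x),
\end{align*}
and $G(x)=\delta_1(x)-\tau\delta_2(x)$. Note that $G$ is nondecreasing in $x_1$ and nonincreasing in $x_2$.

We call a state {\it regular} if $K(x)=H(f(x),g(x))$. When $b_1=1$, all states with $x_2=0$ or $x_2\geq b_2$ are regular. In a regular state, homogeneity gives $K=g\beta(\theta)$ if $g>0$ and $K=f\gamma(\theta)$ if $f>0$. Hence
\begin{align}
\Phi(x)&=g(x)[\beta(\theta(x))-\beta(\tau)],&&x_2\geq1,\label{Phi}\\
\Psi(x)&=\tau f(x)[\gamma(\tau)-\gamma(\theta(x))],&&f(x),\tau>0.\label{Psi}
\end{align}

\begin{lemma}
i) For $x_1,x_2\geq1$,
\begin{equation}\label{id}
D(x)=G(x)+\Phi(Ax)+\Psi(Bx).
\end{equation}
ii) In a regular state, $\Phi(x)$ and $\Psi(x)$ are nonnegative multiples of $f(x)-\tau g(x)$, and $D(x)$ is a positive multiple of it.
\end{lemma}
\begin{IEEEproof}
By (\ref{KA})--(\ref{s}),
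\begin{align*}
\Phi(x)-\Phi(Ax)&=\delta_1(x)-\alpha f(x)-\beta(\tau)s(x),\\
\Psi(x)-\Psi(Bx)&=\beta(\tau)s(x)-\tau\delta_2(x)+\alpha\tau g(x),
\end{align*}
and adding gives (i). For (ii), let $d=f-\tau g$. Then $\Phi=H(\tau g+d,g)-H(\tau g,g)=\omega d$ for some $\omega\in[0,R_1]$, and $\Psi=\beta(\tau)d-\tau\Phi=[\beta(\tau)-\tau\omega]d$. Both coefficients are nonnegative because $\beta(\tau)\geq\tau R_1$. They cannot both vanish because $\beta(\tau)>0$.
\end{IEEEproof}

With one flexible server, additive rates, no idling or discounting, and $\tau$ equal to the ratio of that server's downstream and upstream rates, (\ref{id}) is the recursion for the decision function in \cite{P08},\cite{PP}. In general it is not a closed recursion, because $\Phi$ and $\Psi$ depend on both $f$ and $g$. We use it in a different way. To compare $x$ with a neighbor $y=Ax$ or $y=Bx$ we take $\tau=\theta(y)$. When $f(y)>0$ this makes $D(y)=0$ and removes one term from the equation for $D(x)$. The remaining terms can then be compared one by one.

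\subsection{Rates that do not depend on the queue lengths}
In this section $b_1=b_2=1$, so every state is regular. The properties in the following lemma are proved jointly by induction in the Appendix.

\begin{lemma}
Let $b_1=b_2=1$. Then\\
P1) For $x_1\geq2$, $f(x)\geq f(Cx)$.\\
P2) For $x_1\geq1$, $g(x)\geq g(Cx)$.\\
P3) For $x_1,x_2\geq1$, $s(x)>0\Longrightarrow f(Bx)>0$.\\
P4) For $x_2\geq1$, $\theta(x)\leq\theta(Bx)$.\\
P5) For $x_2\geq1$, $g(x)\geq g(Bx)$.\\
P6) For $x_1\geq1$, $\theta(x)\geq\theta(Ax)$.\\
P7) For $x_1\geq2$, $f(x)\geq f(Ax)$.
\end{lemma}

\begin{remark}
P1 and P2 are two of the three inequalities that define multimodularity for tandem queues \cite{WS}. The third is $s\leq0$, and it fails in our model. For a single server with unit rates, $h(x)=2x_1+x_2$, and $\alpha=0$, we have $V=h(h+1)/2$ and $s=1$. Properties P3, P4, and P6 take the place of the missing inequality.
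\end{remark}

\begin{theorem}
Assume $b_1=b_2=1$, with any number of servers, convex costs as in Section II, and $\alpha\geq0$. Then\\
i) For $x_1,x_2\geq1$,
\begin{equation}\label{mono}
\max\{\theta(x_1,x_2+1),\,\theta(x_1-1,x_2+1)\}\leq\theta(x_1,x_2).
\end{equation}
ii) For each $x_1\geq1$ there are thresholds, possibly infinite,
\[
1=t_{m+1}(x_1)\leq t_m(x_1)\leq\cdots\leq t_1(x_1)\leq t_0(x_1)=\infty
\]
such that allocation $\rho^k$ is optimal for $t_{k+1}(x_1)\leq x_2<t_k(x_1)$. Each curve has slope at least $-1$, that is, $t_k(x_1+1)\geq t_k(x_1)-1$.\\
iii) There is a nondecreasing curve $t^*$, possibly infinite, such that for $x_1,x_2\geq1$ we have $f(x)\leq0$ if and only if $x_2\geq t^*(x_1)$.
\end{theorem}
\begin{IEEEproof}
Part (i) follows from P4 and P6. For $1\leq k\leq m$ let $t_k(x_1)=\inf\{x_2\geq1:\theta(x_1,x_2)\leq u_k\}$. By (\ref{mono}), $\theta(x)\leq u_k$ exactly when $x_2\geq t_k(x_1)$, so Proposition 1 gives the policy in (ii). Also, $\theta(x_1+1,x_2)\leq u_k$ implies $\theta(x_1,x_2+1)\leq u_k$, which is the bound on the slope. For (iii) we define $t^*$ in the same way with $0$ in place of $u_k$. It is nondecreasing by P1.
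\end{IEEEproof}

Under this policy a completion in one station never decreases the rate given to the other station, as long as both remain nonempty. For general team rates, consecutive efficient allocations may involve entirely different teams. For additive rates the theorem describes the movement of each server.

\begin{corollary}
Let $\mu_i(T)=\sum_{k\in T}\mu_{ik}$, $i=1,2$. Then every server $k$ with $\mu_{1k}>0$ has a switching curve $t^{(k)}$ with slope at least $-1$ such that, for $x_1,x_2\geq1$, an optimal policy assigns it to Station 1 if and only if $x_2<t^{(k)}(x_1)$. Moreover, $t^{(k)}\geq t^{(l)}$ when $\mu_{2k}/\mu_{1k}\leq\mu_{2l}/\mu_{1l}$.
\end{corollary}
\begin{IEEEproof}
The maximization in (\ref{opt}) separates over the servers. Server $k$ goes upstream when $\theta(x)>\mu_{2k}/\mu_{1k}$, and (\ref{mono}) applies.
\end{IEEEproof}

\subsection{Rates that depend on the downstream queue length}
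We now allow the downstream servers to gain by working on separate jobs. When $x_2<b_2$ the available rates change with $x_2$, and a threshold rule may fail in these states even in small systems.

\begin{example}
Let $h_1=h_2=1$ and $\alpha=0$. Station 2 has two dedicated servers with rate 1, and a flexible server has rates 8 upstream and 5 downstream. Each team works at the rate of its fastest member and $n_2=\infty$, so that $b_1=1$ and $b_2=3$. From (\ref{opt}) and (\ref{s}) we get $(f,g)=(23/120,\,2/5)$ in state $(1,1)$ and $(f,g)=(1061/4200,\,257/525)$ in state $(1,2)$. The flexible server is assigned downstream in the first state and upstream in the second.
\end{example}

The costs incurred in unsaturated states enter the value of every larger state, so the irregularity could spread. The following theorem, proved in the Appendix, gives conditions under which it does not.

\begin{theorem}
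Assume $b_1=1$, linear costs, and $\alpha=0$. Then\\
i) If $b_2\leq2$ or $h_1\leq h_2$, (\ref{mono}) holds in all saturated states. Theorem 1(ii) holds in these states, with $t_{m+1}(x_1)=b_2$.\\
ii) If $h_1\leq h_2$, $\theta(x_1,x_2)$ is nondecreasing in $x_1$ for every $x_2\geq1$. In particular, the curves $t_1,\ldots,t_m$ are nondecreasing.\\
iii) If $h_1<h_2$, the curves $t_1,\ldots,t_m$ are finite.
\end{theorem}

\begin{remark}
In the model of \cite{PP}, with dedicated rates $\nu_1,\nu_2>0$ and flexible rates $\mu_1,\mu_2>0$, the efficient allocations are $(0,\nu_2+\mu_2)$, $(\nu_1,\nu_2+\mu_2)$, and $(\nu_1+\mu_1,\nu_2)$. For $h_1<h_2$ and fully collaborative servers, Theorem 2 gives the two switching curves conjectured there and shows that both are nondecreasing. If collaboration is partial in Station 2 only, it gives the same conclusion for $x_2\geq2$.
\end{remark}

\subsection{Failure of the threshold structure}
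We say that a system has a {\it reversal} at a saturated state $(x_1,j)$ if, for some $j'>j$, every optimal allocation in $(x_1,j')$ has a strictly larger upstream rate than every optimal allocation in $(x_1,j)$. A system with a reversal has no optimal policy of the form in Theorem 1(ii). The systems in the next theorem are constructed in the Appendix.

\begin{theorem}
For every $N$ there are clearing systems with linear costs, $\alpha=0$, and a reversal at a state with $x_2\geq N$, in each of the following cases.\\
i) $b_1=2$ and $b_2=1$.\\
ii) $b_1=1$ and $b_2=3$.\\
Furthermore,\\
iii) If Poisson arrivals to Station 1 are allowed, there is a system with two servers, additive rates, convex costs, and $\alpha>0$ that has a reversal.
\end{theorem}

Consider the class of all clearing systems with undiscounted linear costs, $b_1\leq k_1$, and $b_2\leq k_2$. By Theorems 2 and 3, every system in this class has nested switching curves in its saturated states if and only if $k_1=1$ and $k_2\leq2$. The two stations therefore play different roles. When only one of them loses efficiency on its last job, a downstream loss never affects the structure in saturated states. An upstream loss can reverse decisions with arbitrarily many jobs downstream.

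\section{Conclusion}
We proved that nested, transition monotone switching curves are optimal in Markovian two-stage clearing systems with any number of servers and separable convex costs, provided that group rates do not depend on the queue lengths. For undiscounted linear costs we also found the saturation levels for which the structure is guaranteed in saturated states. Two questions are not settled by our examples. The example with arrivals has a nonlinear cost, so (\ref{mono}) may still hold with arrivals and linear costs. The two clearing examples use teams that are faster than their members separately, so they leave open the case in which all team rates are subadditive.

\appendix

\section*{Proof of Lemma 4}
For $x_1=0$ only P4 and P5 apply. P4 holds because $\theta=0$. By (\ref{KB}),
\[
(\alpha+R_2)g(0,j)=\delta_2(0,j)+R_2g(0,j-1),\quad j\geq1,
\]
and P5 follows by induction on $j$, because $g(0,0)=0$ and $\delta_2$ is positive and nondecreasing.

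For $x_1\geq1$ we use induction on $2x_1+x_2$. Assume that P1--P7 hold in all states where this number is smaller, which include $Ax$, $Bx$, and $Cx$. We write $z=Cx$ and $\Delta\varphi(y)=\varphi(y)-\varphi(Cy)$ for any function $\varphi$. Note that $K(x)\geq R_2g(x)>0$ when $x_2\geq1$.

{\it Proof of P1.} If $\alpha=0$ and $x_2=0$, the property follows from $f(x_1,0)=c_1(x_1)/R_1$. Assume therefore that $\alpha>0$ or $x_2\geq1$. Equation (\ref{KA}) at $x$ and $z$ gives
\begin{equation}\label{p1}
\alpha\Delta f(x)+\Delta K(x)\geq\Delta K(Ax).
\end{equation}
Suppose that $\Delta f(x)<0$. Let $\sigma=\Delta g(Ax)$, which is nonnegative by P2 at $Ax$. If $x_2=0$, then $\Delta g(x)=0\leq\sigma$. If $x_2\geq1$, then (\ref{s}) at $x$ and $z$, together with P1 at $Bx$, gives
\[
\Delta g(x)=\sigma+\Delta f(x)-\Delta f(Bx)<\sigma.
\]
Consequently,
\begin{align*}
\Delta K(x)&\leq H(f(z),g(z)+\sigma)-K(z)\\
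&\leq H(f(Az),g(Az)+\sigma)-K(Az)\\
&\leq\Delta K(Ax).
\end{align*}
The first inequality is strict for $x_2\geq1$ by (\ref{strict}). The second is Lemma 2(i), which applies by P6 at $z$ and $f(z)^+\geq f(Az)^+$. The third uses $g(Az)+\sigma=g(Ax)$ and $f(Ax)^+\geq f(Az)^+$. These two bounds on $f(Az)^+$ are trivial for $x_1=2$, and for $x_1>2$ they follow from P7 at $z$ and P1 at $Ax$. Since $\alpha>0$ or $x_2\geq1$, we have contradicted (\ref{p1}).

{\it Proof of P2.} There is nothing to prove for $x_2=0$. For $x_2\geq1$, (\ref{KB}) at $x$ and $z$ gives
\begin{equation}\label{p2}
\alpha\Delta g(x)+\Delta K(x)=\Delta K(Bx).
\end{equation}
Suppose that $\Delta g(x)<0$ and let $\sigma=[\Delta f(Bx)]^+$. If $x_1\geq2$, then $\sigma=\Delta f(Bx)$ by P1 at $Bx$, and (\ref{s}) and P2 at $Ax$ give
\[
\Delta f(x)=\sigma+\Delta g(x)-\Delta g(Ax)<\sigma.
\]
If $x_1=1$, then $f(z)=f(Bz)=0$, and $g(x)<g(z)\leq g(Ax)$ by P5 at $Ax$. Hence $f(x)<f(Bx)\leq\sigma$ by (\ref{s}). In both cases $f(x)<f(z)+\sigma$ and $[f(Bz)+\sigma]^+=f(Bx)^+$. Therefore,
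\begin{align*}
\Delta K(x)&<H(f(z)+\sigma,g(z))-K(z)\\
&\leq H(f(Bz)+\sigma,g(Bz))-K(Bz)\\
&\leq\Delta K(Bx).
\end{align*}
The first inequality follows from (\ref{strict}) and the third from P2 at $Bx$. The second is Lemma 2(ii) with $(p,q)=(f(Bz),g(Bz))$ and $(p',q')=(f(z),g(z))$. Its assumptions are P3, P4, and P5 at $z$, with P3 replaced by $p=p'=0$ when $x_1=1$. We have contradicted (\ref{p2}).

{\it Proof of P3.} We assume $f(Bx)\leq0$ and show that $s(x)\leq0$. By P4 at $Ax$ and P6 at $Bx$,
\[
\theta(Ax)\leq\theta(z)\leq\theta(Bx)=0,
\]
so $K=R_2g$ in these three states. Subtracting (\ref{KA}) at $Bx$ from (\ref{KA}) at $x$, and using $\delta_1(x)\leq\delta_1(Bx)$ and $K(x)\geq R_2g(x)$, we obtain
\[
(\alpha+R_2)s(x)\leq R_2[g(Bx)-g(z)].
\]
If $x_2=1$, the right side is negative because $g(Bx)=0$. If $x_2\geq2$, it equals $R_2s(Bx)$. This is not positive, since otherwise P3 at $Bx$ would give $f(Bx)>f(BBx)>0$.

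{\it Proof of P4.} Let $y=Bx$. If $f(y)\leq0$, then $f(x)\leq0$ by P3 at $x$, so $\theta(x)=0$. If $f(y)>0$ and $x_2=1$, then $\theta(y)=\infty$. In the remaining case take $\tau=\theta(y)\in(0,\infty)$. Lemma 3(ii) gives $D(y)=\Psi(y)=0$, and together with P4 at $y$ it gives $\Psi(By)\geq0$. Since $Ay=BAx$, P4 and P5 at $Ax$ and P6 at $y$ yield
\[
\theta(Ax)\leq\theta(Ay)\leq\tau,\qquad g(Ax)\geq g(Ay).
\]
Thus $\Phi(Ax)\leq\Phi(Ay)$ by (\ref{Phi}), and (\ref{id}) gives
\begin{align}
D(x)&=G(x)+\Phi(Ax)\nonumber\\
&\leq G(y)+\Phi(Ay)+\Psi(By)=D(y).\label{stepB}
\end{align}
Hence $D(x)\leq0$, and $\theta(x)\leq\tau$ by Lemma 3(ii).

{\it Proof of P5.} The case $x_2=1$ is trivial. Let $x_2\geq2$ and $y=Bx$. If $s(y)\leq0$, then P2 at $x$ gives $g(x)\geq g(z)=g(Ay)\geq g(y)$. If $s(y)>0$, then $f(y)>f(By)$, and P5 at $y$ implies $K(y)\geq K(By)$. Suppose that $g(x)<g(y)$. Then (\ref{KB}) gives
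\[
K(x)-K(y)\geq K(y)-K(By)\geq0.
\]
However, by P4 at $x$,
\[
K(x)=g(x)\beta(\theta(x))<g(y)\beta(\theta(y))=K(y),
\]
which is a contradiction.

{\it Proof of P6 for $x_2\geq1$.} Let $y=Ax$ and $\tau=\theta(y)$. We may assume $\tau>0$, so that $x_1\geq2$. Then $D(y)=\Phi(y)=0$, and $\Phi(Ay)\leq0$ by P6 at $y$. Since $By=ABx$, P6 and P7 at $Bx$ and P4 at $y$ yield
\[
\theta(Bx)\geq\theta(By)\geq\tau,\qquad f(Bx)\geq f(By)>0.
\]
Thus $\Psi(Bx)\geq\Psi(By)$ by (\ref{Psi}), and (\ref{id}) gives
\begin{align}
D(x)&=G(x)+\Psi(Bx)\nonumber\\
&\geq G(y)+\Phi(Ay)+\Psi(By)=D(y).\label{stepA}
\end{align}
Hence $D(x)\geq0$ and $\theta(x)\geq\tau$.

{\it Proof of P7.} Let $y=Ax$. If $s(y)\leq0$, then P1 at $x$ gives $f(x)\geq f(z)=f(By)\geq f(y)$. If $s(y)>0$, then $g(y)>g(Ay)$, and $f(y)>f(By)>0$ by P3 at $y$. Also $f(y)\geq f(Ay)$, by P7 at $y$ if $x_1>2$ and because $f(Ay)=0$ if $x_1=2$. Therefore $K(y)\geq K(Ay)$. Suppose that $f(x)<f(y)$. Then (\ref{KA}) gives
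\[
K(x)-K(y)\geq K(y)-K(Ay)\geq0.
\]
On the other hand,
\[
K(x)\leq f(x)^+\gamma(\theta(y))<f(y)\gamma(\theta(y))=K(y).
\]
Here the first inequality follows from P6 at $x$ when $x_2\geq1$, and from $K(x)=f(x)^+\gamma(\infty)$ when $x_2=0$. This is a contradiction.

{\it Proof of P6 for $x_2=0$.} If $\theta(Ax)>0$, then $x_1\geq2$ and $f(x)\geq f(Ax)>0$ by P7 at $x$. Hence $\theta(x)=\infty$, which completes the induction.

\section*{Proof of Theorem 2}
Here $K=h$, and $G=h_1-h_2-\tau h_2$ is constant. For $x\neq(0,0)$ let $\hat f(x)=f(x)^+/h(x)$ and $\hat g(x)=g(x)/h(x)$. The rate $R_2(j)=r_2(\mathcal S,j)$ is nondecreasing in $j$. By (\ref{opt}) we have $f(x_1,0)=h_1x_1/R_1$ and, for $x_2\geq1$,
\begin{equation}\label{gb}
\hat g(x)\leq1/R_2(x_2),\ \mbox{with equality if } f(x)\leq0.
\end{equation}
Once the properties of $\theta$ are established, those of the curves follow as in Theorem 1, with the infimum taken over $x_2\geq b_2$.

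{\it The case $h_1\leq h_2$.} With $z=Cx$, we prove by induction on $2x_1+x_2$ that
\begin{align}
f(x)&\geq f(z)+h_1\hat f(z),&&x_1\geq2,\ x_2\geq0,\label{cf}\\
g(x)&\leq g(z)+h_1\hat g(z),&&x_1\geq1,\ x_2\geq1.\label{cg}
\end{align}
For $x_2=0$, (\ref{cf}) is an equality. For $x_1=1$, (\ref{cg}) follows from (\ref{gb}), because its right side is $h(x)/R_2(x_2)$.

Let $x_1\geq2$ and $x_2\geq1$. We first note that
\begin{equation}\label{aux}
\hat f(Bz)-\hat g(Az)\geq\hat f(z)-\hat g(z).
\end{equation}
For $f(z)\leq0$ this follows from (\ref{gb}). For $f(z)>0$ it follows by dividing $f(z)-g(z)=f(Bz)-g(Az)$ by $h(z)$ and using $h(Bz)\leq h(z)\leq h(Az)$.

Denote the right sides of (\ref{cf}) and (\ref{cg}) by $p$ and $q$. Then $(p^+,q)=h(x)(\hat f(z),\hat g(z))$. Since $H_x=H_z$,
\[
H_x(p,q)=h(x)=H_x(f(x),g(x)).
\]
By (\ref{s}), the induction hypothesis at $Bx$ and $Ax$, and (\ref{aux}),
\begin{align*}
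f(x)-g(x)&\geq f(z)-g(z)+h_1[\hat f(Bz)-\hat g(Az)]\\
&\geq p-q.
\end{align*}
Thus $f(x)<p$ would imply $g(x)<q$, and $g(x)>q$ would imply $f(x)>p$. Both are excluded by (\ref{strict}), so (\ref{cf}) and (\ref{cg}) hold. They give $\hat f(x)\geq\hat f(z)$ and $\hat g(x)\leq\hat g(z)$. Hence $\theta$ is nondecreasing in $x_1$, as claimed in part (ii).

Next we show by induction on $x_1$ that $\theta(x)\leq\theta(Bx)$ for $x_2>b_2$. This is trivial for $x_1=0$. For $x_1\geq1$ take $\tau=\theta(Bx)$. The induction hypothesis and monotonicity in $x_1$ give
\[
\theta(Ax)\leq\theta(x_1-1,x_2-1)\leq\tau.
\]
The states $x$, $Ax$, and $Bx$ are regular, so $\Phi(Ax)\leq0$ and $\Psi(Bx)\leq0$. Since $G\leq0$, Lemma 3 gives $D(x)\leq0$ and $\theta(x)\leq\tau$. Combined with monotonicity in $x_1$, this proves (\ref{mono}) in saturated states.

For part (iii) we argue as in \cite[Theorem 4]{PP}. If $x$ is saturated and $f(Ax)\leq0$, then (\ref{s}) and (\ref{gb}) give
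\[
f(x)-f(Bx)\leq(h_1-h_2)/R_2<0.
\]
By induction on $x_1\geq1$, $f(x_1,x_2)\to-\infty$ as $x_2\to\infty$, so $\theta(x_1,x_2)=0$ for large $x_2$.

{\it The case $h_1>h_2$.} By Theorem 1 we may assume $b_2=2$. We have $f(x)>0$ for all $x_1\geq1$. Indeed, this holds for $x_2=0$, and $f(x)\leq0<f(Bx)$ would give, by (\ref{s}) and (\ref{gb}),
\[
g(x)<g(Ax)\leq\frac{h(Ax)}{R_2(x_2+1)}<\frac{h(x)}{R_2(x_2)}=g(x).
\]

Only states with $x_2=1$ can fail to be regular. For $x=(x_1,1)$, $x_1\geq1$, we have
\[
H(f(x),0)=H_x(f(x),0)\leq h(x)\leq H(f(x),g(x)).
\]
Therefore, there is a smallest $\tilde g(x)\in[0,g(x)]$ with $H(f(x),\tilde g(x))=h(x)$. Let $\tilde\theta=f/\tilde g$ in these states and $\tilde\theta=\theta$ in all others. Then $h=f\gamma(\tilde\theta)$ whenever $x_1\geq1$, so for $\tau>0$,
\begin{align}
\Psi(x)&=\beta(\tau)h(x)\Big[\frac1{\gamma(\tilde\theta(x))}-\frac1{\gamma(\tau)}\Big],&&x_1\geq1,\label{Psi2}\\
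\Phi(x)&=h(x)\Big[1-\frac{\beta(\tau)}{\beta(\tilde\theta(x))}\Big],&&x_2\geq2.\label{Phi2}
\end{align}
Replacing $g$ by $\tilde g$ cannot decrease $D$, and by the proof of Lemma 3(ii) it turns $D$ into a positive multiple of $f-\tau\tilde g$. Hence, for all $x_1,x_2\geq1$,
\begin{equation}\label{sign}
\begin{aligned}
\tilde\theta(x)\leq\tau&\ \Longrightarrow\ D(x)\leq0,\\
\tilde\theta(x)<\tau&\ \Longrightarrow\ D(x)<0.
\end{aligned}
\end{equation}
We prove by induction on $2x_1+x_2$ that $\tilde\theta$ satisfies P4 and P6, which gives (\ref{mono}) for $x_2\geq2$.

P4 is trivial if $x_1=0$ or $\tilde\theta(Bx)=\infty$. Otherwise $x_2\geq2$, and we take $y=Bx$ and $\tau=\tilde\theta(y)>0$. Then $D(y)\leq0$ by (\ref{sign}). From (\ref{Psi2}) and the induction hypothesis we get $\Psi(y)=0$ and $\Psi(By)\geq0$. We also have $\tilde\theta(Ax)\leq\tilde\theta(Ay)\leq\tau$ and $h(Ax)>h(Ay)$. Both of these states have at least two jobs downstream, so $\Phi(Ax)\leq\Phi(Ay)$ by (\ref{Phi2}). Therefore (\ref{stepB}) holds and $D(x)\leq0$. Since $x$ is regular, $\tilde\theta(x)=\theta(x)\leq\tau$.

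P6 is trivial if $x_1=1$ or $x_2=0$. Otherwise $y=Ax$ is regular, and we take $\tau=\theta(y)>0$. Then $D(y)=\Phi(y)=0$, and the induction hypothesis gives $\Phi(Ay)\leq0$ and $\tilde\theta(Bx)\geq\tilde\theta(By)\geq\tau$. Because $h(Bx)-h(By)=h_1-h_2>0$, (\ref{Psi2}) yields $\Psi(Bx)\geq\Psi(By)$. Therefore (\ref{stepA}) holds, so $D(x)\geq0$, and $\tilde\theta(x)\geq\tau$ by (\ref{sign}).

\section*{Proof of Theorem 3}
In parts (i) and (iii) we first construct a system with
\begin{equation}\label{cross}
\theta(x_1,j)<u<\theta(x_1,j')
\end{equation}
for some $u>0$ and two saturated states with $j<j'$. We then add a slow server, which increases the rate of any team it joins, including the empty team, by $\eta$ upstream and by $\eta u$ downstream. This leaves $b_1$ and $b_2$ unchanged.

As $\eta\to0$, the value function converges pointwise to the original one. Without arrivals this follows by induction from (\ref{opt}). With arrivals and $\alpha>0$, the original system can imitate the enlarged one until the first completion due to the new server. That time tends to infinity in probability, uniformly over policies, and in our example the cost rate is at most twice the number of jobs that have been present so far.

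Thus (\ref{cross}) persists for small $\eta$. Every optimal allocation then has the new server downstream in $(x_1,j)$ and upstream in $(x_1,j')$. By (\ref{order}), the upstream rate of the other servers is no smaller in the second state. This is a reversal.

{\it Part (i).} Let $h_1=2$, $h_2=1$, $n_1=2$, and $n_2=1$. For $0<p<1/4$ let $q=1-p$, $\epsilon=p^2$, and
\[
R=\frac1{1+\epsilon},\qquad R'=\frac1{1+\epsilon/(2pq)},
\]
so that $p<R-p<R'<R$. Two servers have upstream rates $p$ and $R-p$, and rate $R'$ as a team. Their downstream rates are $0$ and $q$, respectively, and $1$ as a team. Then $b_1=2$ and $b_2=1$. For $x_1,x_2\geq1$ the undominated pairs are $(0,1)$, $(p,q)$, and $(R,0)$, with $R'$ in place of $R$ when $x_1=1$.

Define $F(0,j)=0$ and
\begin{align*}
F(1,j)&=\epsilon q^j/(pq),\\
F(2,j)&=\epsilon q^j(4+j),\\
F(3,j)&=\epsilon q^j[6+pq\,j(j+11)/2].
\end{align*}
Substitution shows that
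\begin{equation}\label{F}
F(x)=qF(Bx)+pF(Ax),\quad1\leq x_1\leq3,\ x_2\geq1.
\end{equation}
We claim that, for $x_1\leq3$,
\[
f=h+F\ \ (x_1\geq1),\qquad g=h-(p/q)F\ \ (x_2\geq1).
\]
These expressions are correct on the two axes. They satisfy (\ref{s}) by (\ref{F}), because $h(Ax)=h(Bx)=h(x)-1$. For $x_1=1$ we have $F\leq\epsilon h/(2pq)$, so $R'f\leq h$. For $x_1=2$ we have $F\leq\epsilon h$, and the same bound follows for $x_1=3$ by induction from (\ref{F}), so $Rf\leq h$ in both cases. In addition, $0<g\leq h$ and $pf+qg=h$, so (\ref{opt}) holds. By (\ref{strict}), equations (\ref{opt}) and (\ref{s}) determine $f(x)$ and $g(x)$ uniquely from $f(Bx)$ and $g(Ax)$. This proves the claim.

It follows that $\theta(3,j)$ is a strictly increasing function of $F(3,j)/(6+j)$. For fixed $v>0$ and $j=\lfloor v/p\rfloor$,
\[
\lim_{p\to0}\frac{F(3,j)}{\epsilon(6+j)}=\frac{ve^{-v}}2.
\]
The limit is larger for $v=1$ than for $v=1/2$. Hence, for small $p$, (\ref{cross}) holds with $x_1=3$, $j=\lfloor1/(2p)\rfloor\geq N$, $j'=\lfloor1/p\rfloor$, and a suitable $u$.

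{\it Part (ii).} Let $h_1=10+\epsilon$, $h_2=9$, $n_1=1$, and $n_2=\infty$. There are four servers. An upstream team has rate 9 if it contains server 4, and rate 0 otherwise. Downstream, the teams $\{1\}$, $\{2\}$, $\{3\}$ have rate 1, team $\{1,4\}$ has rate 2, and team $\{1,2,3\}$ has rate 3. Any other team works at the rate of its fastest subteam in this list, or at rate 0 if it has none. Then $b_1=1$ and $b_2=3$. For $x_1\geq1$, the only undominated pair is $(9,3)$ when $x_2=1,2$, and there is also $(0,4)$ when $x_2\geq3$.

Take $\tau=1/9$, so that $G=\epsilon$ and $\beta(u)=4$ for $0\leq u\leq\tau$. For $\epsilon=0$ we have $f(1,0)=10/9$, $g(0,2)=6$, and $g(0,3)=27/4$. Equations (\ref{opt}) and (\ref{s}) then give $f(1,1)=13/36$ and $f(1,2)=53/72$, so
\[
\Psi(1,2)=4\cdot\frac{53}{72}-\frac{28}9=-\frac16.
\]
By continuity, $\Psi(1,2)<-1/7$ for small $\epsilon>0$.

For $j\geq3$ we have $\Phi(0,j+1)=0$, and (\ref{id}) becomes $D(1,j)=\epsilon+\Psi(1,j-1)$. If $D(1,j)\leq0$, then $\theta(1,j)\leq\tau$, so $\Phi(1,j)=0$ by (\ref{Phi}) and $\Psi(1,j)=D(1,j)$. Therefore
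\[
D(1,j)=\Psi(1,2)+(j-2)\epsilon
\]
from $j=3$ up to and including the first index $j'$ for which the right side is positive. For small $\epsilon$ it is negative at $j=\max(N,3)$. The unique optimal pair is then $(0,4)$ in $(1,j)$ and $(9,3)$ in $(1,j')$.

{\it Part (iii).} Consider one server with unit rates, arrival rate $\lambda=1/4$, discount rate $\alpha=1/100$, and costs $c_1(k)=k+(k-1)^+$ and $c_2(k)=k$. Arrivals add to the optimality equation a term that does not depend on the allocation, so the optimal pairs still maximize $\rho_1f+\rho_2g$. With $W=2x_1+x_2$ we have $h=W-{\bf 1}(x_1\geq1)$.

We couple all policies by using the same arrivals and the same unit rate Poisson process of potential completions. All non-idling policies have the same path of $W$, and no policy has a lower one. If Station 2 initially holds $k$ jobs, at least $\lceil(n-k)^+/2\rceil$ of the first $n$ completions are upstream. Equality holds for the non-idling policy that gives priority to Station 2. At any time, another policy therefore has either a larger $W$, or the same $W$ and no larger $x_1$. In both cases its cost rate is no smaller, so the priority policy is optimal.

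Apply this policy from $(0,j+1)$ and from $(1,j-1)$, where $j\geq1$. The two processes have the same $W$ and coincide from the $j$th completion on. The cost rate of the first is larger by one until the earlier of that completion and the first arrival, and the rates are equal afterwards. Since $g(1,j)-f(1,j)=V(0,j+1)-V(1,j-1)$, we get
\begin{align*}
g(1,1)-f(1,1)&=1/(1+\lambda+\alpha)=1/1.26,\\
g(1,j)-f(1,j)&\leq1/\lambda=4.
\end{align*}

Next apply the policy from $(1,j)$ and from $(1,j-1)$. The values of $W$ differ by one until the first system empties, and then the processes coincide. The difference of the cost rates lies in $[0,2]$ and equals one until the $j$th completion. From $(1,1)$ the mean time to empty is $3/(1-2\lambda)=6$. Hence
\[
0<g(1,1)\leq12,\qquad\liminf_{j\to\infty}g(1,j)\geq1/\alpha=100.
\]
It follows that $\theta(1,1)<0.94$ and $\liminf_{j\to\infty}\theta(1,j)\geq0.96$. Thus (\ref{cross}) holds with $x_1=j=1$, $u=0.95$, and $j'$ large. Adding the slow server gives the required system with two servers and additive rates.

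\end{document}
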